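# Quantum Gradient Estimation by Imprecise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient direction of a smooth function on $\mathbb R^n$ can be estimated to error $\varepsilon$ from $O(\log(n/\varepsilon))$ quantum comparisons, exponentially fewer than classically. We ask how sharp the comparisons have to be. Let $f$ be $L$-smooth with $\|\nabla f(x)\|\ge\gamma$, let the oracle answer adversarially when two values differ by at most $\tau$, and put $s=L\tau/(\varepsilon\gamma)^2$. For $s\le c/\sqrt n$, where $c$ is an absolute constant, we prove that the quantum query complexity is $\Theta(\log(n/\varepsilon)+ns)$. For $\sqrt{(\log n)/n}\ll s\le c$ and constant $\varepsilon$, it is $e^{\Theta(ns^2)}$. We also determine the optimal robustness of Jordan-type gradient estimation: with $O(T)$ quantum evaluations of adversarial error $\tau$, where $1\le T\le c\sqrt n$, the best achievable Euclidean error is $\Theta(\sqrt{nL\tau/T})$.

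## 1 Introduction

In preference-based optimization, an algorithm sees only which of two candidates is better. Many methods for this setting recover the direction of the gradient from such answers and then take a first-order step [4, 5, 7]. Tao, Zhang, Wang, Zhang and Li [1] showed that an $\varepsilon$-estimate of this direction costs $\Theta(n\log(1/\varepsilon))$ classical comparisons but only $O(\log(n/\varepsilon))$ quantum comparisons. The quantum bound is optimal by a theorem of Krivcenko, Nguyen and de Wolf [2].

These query counts contain neither the smoothness $L$ nor the gradient size $\gamma$. The algorithms remove curvature by comparing very close points, and an exact oracle charges nothing for this. A comparator built on a measurement or a numerical computation has finite resolution. Following Ajtai, Feldman, Hassidim and Nelson [3], we call $\mathcal O\colon\mathbb R^n\times\mathbb R^n\to\{-1,1\}$ a *$\tau$-comparison oracle* for $f$ if

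$$\mathcal O(x,y)=\operatorname{sgn}(f(x)-f(y))\quad\text{whenever }|f(x)-f(y)|>\tau. \tag{1}$$

The remaining answers are fixed but arbitrary. They need not be transitive, and repeating a query does not help. This differs from the stochastic comparisons studied in [6]. A quantum algorithm may query $\mathcal O$ in superposition. Our question is:

> *How much of the quantum speedup survives at resolution $\tau$?*

Existing guarantees for Jordan's gradient algorithm [8] require small errors. The directional preference test of [1] with precision $\Delta$ tolerates $\tau=O(\Delta^2/L)$, and the quantum algorithm there takes $\Delta=\Theta(\gamma\varepsilon^2/n^3)$. For function evaluations with error $\tau$, Chakrabarti, Childs, Li and Wu [9, Lemma 2.2] obtain error $O(\sqrt{nL\tau})$ per coordinate. This gives Euclidean error $O(n\sqrt{L\tau})$ with $O(\log n)$ queries; see [11] for a variant that also controls bias.

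The work closest in spirit is by Gong, Zhang and Li [12]. Building on [13], they identify noise levels at which second-order stationary points can be found with polylogarithmically or polynomially many quantum evaluations, and levels at which they cannot. These works do not give a matching trade-off between noise and queries for gradient estimation.

**Main results.** We study the estimation problem of [1] with the oracle (1).

**Problem 1** (Gradient estimation by imprecise comparisons). Let $f\colon\mathbb R^n\to\mathbb R$ be $L$-smooth, and let $x$ satisfy $\|\nabla f(x)\|\ge\gamma$. Using any $\tau$-comparison oracle for $f$, output with probability at least $2/3$ a unit vector within distance $\varepsilon$ of $\nabla f(x)/\|\nabla f(x)\|$.

The answer is governed by the dimensionless tolerance

$$s=\frac{L\tau}{(\varepsilon\gamma)^2}.$$

| Tolerance | Quantum query complexity of Problem 1 |
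|---|---|
| $s\le c/\sqrt n$ | $\Theta(\log(n/\varepsilon)+ns)$ |
| $c/\sqrt n<s\le c$ | $\Omega(\log(n/\varepsilon)+ns+e^{cns^2})$ and $O(\log(n/\varepsilon)+ns\,e^{Cns^2})$ |
| $s\ge C$ | unsolvable |

*Table 1: Summary of Theorems 2 and 3, for $n\ge2$ and $\varepsilon$ below an absolute constant.*

For constant $\varepsilon$, this has three consequences.

- Polylogarithmically many comparisons suffice exactly when $s=\tilde O(1/n)$. The parameters of [1] cover $s=O(1/n^6)$.
- The speedup over the classical $\Omega(n)$ bound remains at least quadratic up to $s=c/\sqrt n$.
- Polynomially many comparisons suffice exactly when $s=O(\sqrt{(\log n)/n})$.

For evaluations with error $\tau$ and target Euclidean error $\alpha$, we prove the tight bound $\Theta(1+nL\tau/\alpha^2)$ whenever $L\tau/\alpha^2\le c/\sqrt n$ (Theorems 1 and 3). Already with $O(1)$ queries, this improves the error bound of [9] by a factor of $\sqrt n$.

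## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $L$-smooth means that $\nabla f$ is $L$-Lipschitz. A *Gaussian vector* has law $\mu=\mathcal N(0,I_n)$. We set $\operatorname{sgn}0=0$. All unspecified constants are absolute.

Algorithms know the numerical parameters of the problem. Oracles are measurable, and a register holding a real vector has state space $L^2(\mathbb R^n)$. We count queries only.

For a bounded measurable $D$ and a Gaussian vector $w$, write $D_\beta(z)=\mathbb E\,D(z+\beta w)$. Since $\langle\nabla D_\beta(z),u\rangle=\mathbb E[D(z+\beta w)\langle w,u\rangle]/\beta$,

$$\|\nabla D_\beta(z)\|\le \sup|D|/\beta. \tag{2}$$

As in [12, 13], we use this smoothing to suppress adversarial errors.

### 2.2 Smooth Functions along Random Circles

For $\eta\le1/4$, call $F$ *$\eta$-normalized* if

$$F(z)=\langle g,z\rangle+N(z),$$

where $\|g\|=1$, $\nabla N(0)=0$, and $\nabla N$ is $(\eta/\sqrt n)$-Lipschitz. In particular, $\|\nabla N(z)\|\le\eta\|z\|/\sqrt n$. At a Gaussian point, $N$ can be of order $\eta\sqrt n$, far larger than the linear term. Its variation along a random circle is nevertheless small.

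**Lemma 1.** *Let $F$ be $\eta$-normalized.*

*(a) Let $z=\sum_i a_i\xi_i$ and $z'=\sum_i a_i'\xi_i$, where the $\xi_i$ are independent Gaussian vectors and $a,a'$ are unit vectors. Then $(\mathbb E|F(z)-F(z')|^6)^{1/6}\le4\|a-a'\|$.*

*(b) Let $p,q$ be independent Gaussian vectors and $p_\theta=p\cos\theta+q\sin\theta$. Then $\mathbb E\sup_{|\theta|\le1}\big|\frac{d}{d\theta}N(p_\theta)\big|\le5\eta$.*

The proof is in Appendix A.

### 2.3 Quantum Subroutines

We use the mean estimation theorem of Kothari and O'Donnell [16, Theorem 1.1]. Suppose a unitary generates a random variable $X$ with finitely many values, possibly together with garbage. Then $O(k\log(1/\xi))$ controlled uses of the unitary and its inverse estimate $\mathbb EX$ to within $\sqrt{\operatorname{Var}X}/k$, with failure probability at most $\xi$. The variance need not be known.

Combining mean estimation with Jordan's algorithm goes back to [14, 15]. We analyze the combination through the standard kinetic energy identity for a wave function. This requires only that the *gradient* of the phase be nearly constant. The phase itself may be far from linear.

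**Lemma 2.** *Let $y$ be Gaussian, and let $\Psi$ be locally Lipschitz with $\mathbb E\|\nabla\Psi(y)\|^2<\infty$. Suppose that a record can be computed deterministically from $y$ with $T_0$ queries. Suppose also that, given $y$ and its record, $T_1$ queries generate a random variable $X_y$ with finitely many values, where*

$$\mathbb E_y\big|\mathbb EX_y-\Psi(y)\big|\le10^{-5}/t,\qquad \mathbb E_y\operatorname{Var}X_y\le\omega^2 .$$

*Then $O(T_0+T_1(1+t\omega))$ quantum queries sample, up to total variation distance $0.01$, a vector $K$ satisfying*

$$\mathbb E\|\Pi(K-a)\|^2=\frac{\operatorname{rank}\Pi}{4t^2}+\mathbb E\|\Pi(\nabla\Psi(y)-a)\|^2 \tag{3}$$

*for every vector $a$ and every orthogonal projector $\Pi$.*

*Proof.* Let $\psi(y)=(2\pi)^{-n/4}e^{-\|y\|^2/4+it\Psi(y)}$, and let $tK$ be the result of measuring $\psi$ in the Fourier basis. We have

$$-i\nabla\psi-ta\psi=\big(t(\nabla\Psi-a)+iy/2\big)\psi .$$

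Applying $\Pi$ and using Plancherel's theorem gives (3).

To approximate $\psi$, prepare the Gaussian amplitude and compute the record. Run mean estimation coherently with $k=\lceil10^5t\omega\rceil+1$ and $\xi=10^{-5}$, obtaining $\tilde\Psi$. Apply the phase $e^{it\tilde\Psi}$ and undo both computations. The squared distance from $\psi\otimes|0\rangle$ is

$$\mathbb E|e^{it\tilde\Psi}-e^{it\Psi(y)}|^2\le2\,\mathbb E\min\{2,\,t|\tilde\Psi-\Psi(y)|\}\le2\big(2\xi+t\omega/k+10^{-5}\big)<10^{-4}.\qquad\square$$

## 3 Quantum Algorithm with Imprecise Evaluations

The trade-off is easiest to see when the oracle returns a value $\tilde f$ with $|\tilde f-f|\le\tau$ everywhere. We assume some a priori bound on $|f(x)|$ and $\|\nabla f(x)\|$. It does not enter the query count.

**Theorem 1.** *If $L\tau/\alpha^2\le1/(25\sqrt n)$, then $O(1+nL\tau/\alpha^2)$ quantum queries to $\tilde f$ estimate $\nabla f(x)$ to Euclidean error $\alpha$ with probability at least $2/3$.*

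*Proof.* We may assume $\tau>0$. Set $a=\alpha/5$, $R=a/(L\sqrt n)$, $\beta=\tau/a$ and $t=\sqrt n/a$. The hypothesis says $\beta\le R$. For Gaussian $w$, define

$$X_y=\frac{\tilde f(x+Ry+\beta w)+\tilde f(x+Ry-\beta w)}{2R},\qquad\Psi(y)=\mathbb EX_y .$$

By smoothness and by (2) applied to $\tilde f-f$,

$$\big(\mathbb E\|\nabla\Psi(y)-\nabla f(x)\|^2\big)^{1/2}\le L\sqrt{n(R^2+\beta^2)}+\tau/\beta\le2.5a .$$

The function $w\mapsto\frac12(f(u+\beta w)+f(u-\beta w))$ has gradient of norm at most $L\beta^2\|w\|$. By the Gaussian Poincaré inequality, its standard deviation is at most $L\beta^2\sqrt n\le\tau$. Hence $\operatorname{Var}X_y\le(2\tau/R)^2$.

Truncate $X_y$ at a sufficiently large value and round it sufficiently finely. Lemma 2 then applies with $\omega=3\tau/R$, so that $t\omega=3nL\tau/a^2$. Equation (3) gives $\mathbb E\|K-\nabla f(x)\|^2\le7a^2$. The failure probability is at most $7/25+0.01<1/3$. $\square$

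## 4 Quantum Algorithm with Imprecise Comparisons

### 4.1 Ranking against a Random Ruler

To use Lemma 2 we must turn comparisons into numbers. Earlier algorithms do this by binary search along a line [1, 2, 9, 10]. At the large probing radius we need, $f$ is not necessarily monotone along a random line, because its slope there is only about $\gamma/\sqrt n$. Lemma 1(b) shows that $f$ is usually monotone along an arc of a random circle around $x$. We use points on this arc as a ruler.

We first treat normalized functions. Fix $\theta_0=10^{-5}$ and $\rho=10^{-9}$, and let $c_1>0$ be a sufficiently small constant. The algorithm has two modes, corresponding to the two parts of Proposition 1.

---

**Algorithm 1: Gradient estimation with a random ruler**

**Input:** a $\sigma$-comparison oracle $\mathcal O$ for an $\eta$-normalized $F$, and a mode (i) or (ii).

1. Replace $\sigma$ by $\max\{\sigma,c_1\eta/\sqrt n\}$. Set $m=\lfloor\theta_0/\sigma\rfloor$, $\beta=\sigma/\eta$, $M=\lceil\eta^{-2}\rceil$ and $t=\sqrt n/\eta$.
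2. Draw independent Gaussian vectors $p,q,w_1,\dots,w_M$. The ruler consists of the points $r_i=p_{i\sigma}$ for integers $|i|\le m$. If $\mathcal O(r_m,r_{-m})=-1$, replace $q$ by $-q$.
3. For vectors $y,w$ and $1\le j\le M$, write
$$\begin{aligned}z_0&=\sqrt{1-\rho^2}\,p+\rho y,\\ z_j&=\sqrt{1-\rho^2-\beta^2}\,p+\rho y+\beta w_j,\\ z_j'&=\sqrt{1-\rho^2-\beta^2-\sigma^2}\,p+\rho y+\beta w_j+\sigma w.\end{aligned}$$
4. *Record of $y$.* Locate $z_0$ on the ruler by binary search, obtaining an index $k_0$. In mode (ii), also locate each $z_j$ by binary search among the ruler indices within $M$ of $k_0$, obtaining $k_j$.
5. *Sample $X_y$.* In mode (i), set $X_y=\sigma k_0/\rho$. In mode (ii), draw a uniform $j\in\{1,\dots,M\}$, a Gaussian $w$, and a ruler index $i$ with probability $\pi_j(i)\propto(1+|i-k_j|)^{-2}$. Set
$$X_y=\frac\sigma\rho\left(\frac1M\sum_{l=1}^Mk_l+\frac{\mathcal O(z_j',r_i)-\operatorname{sgn}(k_j-i)}{2\pi_j(i)}\right).$$
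6. Apply Lemma 2 with $\omega$ a sufficiently large constant multiple of $\sigma$. Return $K/\|K\|$.

---

In mode (ii), the phase is a smoothed count of the ruler points that a given point beats. Smoothing at scale $\beta$ reduces the gradient of the adversary's contribution to $O(\eta)$. Doing all of this smoothing inside mean estimation would cost an extra factor of $1/\eta$. We therefore fix the large shifts $\beta w_j$ in advance and locate each shifted point once. Only a correction with standard deviation $O(\sigma)$ is left to estimate.

**Proposition 1.** *Let $\eta\le c_1$. With probability at least $2/3$, Algorithm 1 returns a unit vector within $O(\eta)$ of $g$, using*

*(i) $O(\log(n/\eta))$ queries in mode (i), if $\sigma\le c_1\eta/\sqrt n$;*

*(ii) $O(\log(n/\eta)+\sqrt n\,\sigma/\eta+\eta^{-3})$ queries in mode (ii), if $\sigma\le c_1\eta$.*

*Proof.* **The ruler.** Let $\lambda=\langle g,q\rangle$ and $\phi(\theta)=F(p_\theta)$. Let $\mathcal G$ be the event

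$$\tfrac1{50}\le|\lambda|\le3,\qquad|\langle g,p\rangle|\le3,\qquad\sup_{|\theta|\le1}\big|\tfrac d{d\theta}N(p_\theta)\big|\le1000\eta .$$

This event is invariant under $q\mapsto-q$. By Lemma 1(b), it has probability at least $0.97$. We work on $\mathcal G$ and write $\mathbb E'[\cdot]=\mathbb E[\mathbf 1_{\mathcal G}\,\cdot]$, with the expectation taken over all the Gaussian vectors.

Since $\phi'(\theta)=\lambda\cos\theta-\langle g,p\rangle\sin\theta+\frac d{d\theta}N(p_\theta)$, on $I=[-m\sigma,m\sigma]$ we have

$$|\phi'/\lambda-1|\le0.01. \tag{4}$$

The values at the two ends of the ruler differ by more than $\sigma$. So after Step 2, $\lambda>0$ and $\phi'>1/60$ on $I$.

Let $H(z)\in I$ be obtained by clipping $F(z)$ to the interval $\phi(I)$ and applying $\phi^{-1}$. Then $|H(z)-H(z')|\le60|F(z)-F(z')|$, and

$$\mathcal O(z,r_i)=\operatorname{sgn}(H(z)-i\sigma)\quad\text{whenever }|H(z)-i\sigma|>60\sigma. \tag{5}$$

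This has two consequences. First, binary search for $z$ in an interval $J$ of ruler indices returns an index $k$ with

$$|k\sigma-H(z)|\le\operatorname{dist}\big(H(z),[\sigma\min J,\sigma\max J]\big)+61\sigma. \tag{6}$$

Indeed, each end of the final bracket is either an end of $J$ or an index at which the oracle's answer pointed into the bracket. Second, since $\sum_{|i|\le m}\operatorname{sgn}(k-i)=2k$ for every ruler index $k$, the score

$$V(z)=\frac\sigma2\sum_{|i|\le m}\mathcal O(z,r_i)$$

satisfies $|V-H|\le122\sigma$ everywhere. We define

$$\Psi(y)=\frac{H(z_0)}\rho\ \text{ in mode (i)},\qquad\Psi(y)=\frac1{\rho M}\sum_{j=1}^M\mathbb E_wV(z_j')\ \text{ in mode (ii)}.$$

**The gradient of $\Psi$.** Let $Z$ be $z_0$ or some $z_j'$. It is a Gaussian vector whose coefficient vector is within $2\rho$ of that of $p$. If $F(Z)$ lies outside the interior of $\phi(I)$, then $|F(Z)-F(p)|\ge\theta_0/120$. By Lemma 1(a), this has probability at most $(960\rho/\theta_0)^6<10^{-4}$, and in that case $\nabla H(Z)=0$ almost surely. Otherwise,

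$$\nabla H(Z)=\frac{g+\nabla N(Z)}{\phi'(H(Z))}.$$

Let $\Pi$ project onto $g^\perp$. Using (4) and $\mathbb E\|\nabla N(Z)\|^2\le\eta^2$, we get

$$\mathbb E'\|\lambda\nabla H(Z)-g\|^2\le4\cdot10^{-4},\qquad\mathbb E'\|\lambda\Pi\nabla H(Z)\|^2\le2\eta^2. \tag{7}$$

In mode (i), $\nabla\Psi(y)=\nabla H(z_0)$. In mode (ii), put $D=V-H$ and $\bar z=\sqrt{1-\rho^2-\beta^2-\sigma^2}\,p+\rho y$. Then

$$\nabla\Psi(y)=\frac1M\sum_j\mathbb E_w\nabla H(z_j')+\frac1M\sum_j\nabla D_\sigma(\bar z+\beta w_j).$$

Given $p,q,y$, the terms of the second sum are independent. By (2), each has norm $O(1)$, and their common mean $\nabla D_{\sqrt{\beta^2+\sigma^2}}(\bar z)$ has norm $O(\sigma/\beta)=O(\eta)$. The second average therefore has mean square $O(\eta^2+1/M)=O(\eta^2)$.

In both modes, Jensen's inequality, (7) and (3) now give

$$\mathbb E'\|\lambda K-g\|^2\le10^{-3},\qquad\mathbb E'\|\lambda\Pi K\|^2=O(\eta^2).$$

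Outside a further event of probability $0.02$, we have $\langle\lambda K,g\rangle\ge1/2$ and $\|\lambda\Pi K\|=O(\eta)$. Then $K/\|K\|$ is within $O(\eta)$ of $g$.

**The hypotheses of Lemma 2.** In mode (i), $X_y$ is deterministic. By (6), $t|X_y-\Psi(y)|\le61c_1/\rho\le10^{-5}$. The cost is $O(\log m)=O(\log(n/\eta))$.

In mode (ii), the identity $\sum_i\operatorname{sgn}(k_j-i)=2k_j$ gives $\mathbb EX_y=\Psi(y)$ exactly. Let $d_j=|k_j-H(z_j')/\sigma|$. By (5), the numerator in Step 5 vanishes when $|i-k_j|>d_j+60$. Since $\pi_j(i)\ge\frac13(1+|i-k_j|)^{-2}$,

$$\operatorname{Var}X_y\le\frac{O(\sigma^2)}M\sum_j\mathbb E_w(1+d_j)^3 .$$

Put $A_j=|H(z_j)-H(z_0)|/\sigma$ and $B_j=|H(z_j')-H(z_j)|/\sigma$. Applying (6) to both searches gives

$$d_j\le122+(A_j-M)_++B_j .$$

Lemma 1(a) yields $\mathbb E'B_j^3=O(1)$ and $\mathbb E'A_j^6=O((\beta/\sigma)^6)=O(M^3)$. As $(A_j-M)_+^3\le A_j^6/M^3$, we obtain $\mathbb E'\operatorname{Var}X_y=O(\sigma^2)$.

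By Markov's inequality, the variance hypothesis of Lemma 2 holds outside a further event of probability $0.01$ over Step 2. We have $T_0=O(\log m+M\log M)$, $T_1=1$ and $t\omega=O(\sqrt n\,\sigma/\eta)$, which gives the stated cost. The total failure probability is at most $0.03+0.02+0.01+0.01<1/3$. $\square$

### 4.2 Very Coarse Comparisons

When $\sigma\gg1$, the adversary controls most comparisons between Gaussian points. We then use the rare points that beat every member of a large random sample. Their centroid is aligned with $g$, and Lemma 2 estimates it with a $\sqrt n$ dependence on the dimension.

**Proposition 2.** *Let $F$ be $\eta$-normalized with $\eta\le c_1$, and let $\sigma+1\le c_1\eta\sqrt n$. Then $\sqrt n\,e^{O((\sigma+1)^2/\eta^2)}$ quantum queries to a $\sigma$-comparison oracle produce a unit vector within $O(\sqrt\eta)$ of $g$ with probability at least $2/3$.*

The proof is in Appendix B.

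### 4.3 Gradient Estimation

We return to Problem 1, so now $g=\nabla f(x)/\|\nabla f(x)\|$. Write $s_\delta=L\tau/(\delta\gamma)^2$. For $\delta<1$, a *$\delta$-estimate* is a unit vector within $\delta$ of $g$. By convention, a $1$-estimate is no information. We improve an estimate by concentrating the queries near its orthogonal hyperplane, as in margin-based active learning [17].

**Lemma 3.** *There is a constant $c_2>0$ such that the following holds for $0<2\delta'\le\delta\le1$ and $0<\xi\le1/3$. A $\delta$-estimate can be turned into a $\delta'$-estimate with failure probability at most $\xi$, using $O(\log(1/\xi))$ times the following number of queries:*

*(i) $O(\log(n/\delta'))$, if $ns_{\delta'}\le c_2$;*

*(ii) $O(\log(n/\delta')+ns_{\delta'}+(\delta/\delta')^3)$, if $\sqrt n\,s_{\delta'}\le c_2$;*

*(iii) $\sqrt n\,e^{O(1+ns_{\delta'}^2)}$, if $\delta\le4\delta'$ and $s_{\delta'}+1/\sqrt n\le c_2$.*

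*Proof.* Let $u$ be the given estimate and set $S=I_n-(1-\delta)uu^\top$, so that $S=I_n$ when $\delta=1$. Then $\|S\|\le1$ and $\delta\le\|Sg\|\le2\delta$. For $R=\eta\delta\gamma/(L\sqrt n)$, the function

$$F(z)=\frac{f(x+RSz)}{R\,\|S\nabla f(x)\|}$$

is $\eta$-normalized, with $\nabla F(0)=Sg/\|Sg\|$. The oracle for $f$ provides a $\sigma$-comparison oracle for $F$ with $\sigma=\tau/(R\delta\gamma)$. The algorithm does not need to know the denominator of $F$.

Let $\zeta=\delta'/(16\delta)$. Take $\eta$ to be a sufficiently small constant multiple of $\zeta$ that the error in Proposition 1 is at most $\zeta/3$. In case (iii), $\zeta\ge1/64$, so the same can be arranged for Proposition 2. Now

$$\frac\sigma\eta=\frac{\sqrt n\,L\tau}{(\eta\delta\gamma)^2}=\Theta(\sqrt n\,s_{\delta'}).$$

For small $c_2$, the propositions therefore apply with the stated costs. Repeat $O(\log(1/\xi))$ times, and select an output $v$ that is within $2\zeta/3$ of more than half of the outputs. With probability at least $1-\xi$, we have $v=Sg/\|Sg\|+e$ with $\|e\|\le\zeta$.

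If $\delta=1$, return $v$. Otherwise return $S^{-1}v/\|S^{-1}v\|$. Let $e_\perp$ be the component of $e$ orthogonal to $u$, and let $a=\|Sg\|\langle e,u\rangle/\delta$, so that $|a|\le2\zeta$. Then

$$\|Sg\|\,S^{-1}v=(1+a)g+a(u-g)+\|Sg\|e_\perp .$$

The last two terms have total norm at most $4\delta\zeta$, and $1+a\ge1/2$. After normalization, the error is at most $16\delta\zeta=\delta'$. $\square$

**Theorem 2.** *There are constants $c,C>0$ such that, for $n\ge2$, $\varepsilon\le1/2$ and $s\le c$, Problem 1 can be solved with*

$$O\big(\log(n/\varepsilon)+ns\,e^{Cns^2}\big)$$

*quantum queries. For $s\le c/\sqrt n$, this is $O(\log(n/\varepsilon)+ns)$.*

*Proof.* Suppose first that $\sqrt n\,s\le c_2$. Let $b=\max\{2,(ns/c_2)^{1/6}\}$. Starting from $\delta=1$, pass through the accuracies

$$b^3\varepsilon,\quad b^2\varepsilon,\quad b\varepsilon,\quad\varepsilon,$$

omitting those above $1/2$ and using $\xi=1/40$ each time. If $b^3\varepsilon$ is kept, it is reached by Lemma 3(i), since $ns_{b^3\varepsilon}\le c_2$. Every other step has $2\le\delta/\delta'\le2b$ and uses Lemma 3(ii). There are at most four steps and $b^3=O(1+ns)$, so the cost is $O(\log(n/\varepsilon)+ns)$.

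Now suppose that $\sqrt n\,s>c_2$. Let $J$ be the least integer with $4^{-J}\sqrt n\,s\le c_2$. If $2^J\varepsilon\le1/2$, the first case gives a $2^J\varepsilon$-estimate with $O(\log(n/\varepsilon)+\sqrt n)$ queries. Otherwise start from $\delta=1$.

Next pass through the accuracies $2^j\varepsilon\le1/2$ for $j=J-1,\dots,0$, using Lemma 3(iii) with $\xi=1/(10J)$. Its hypothesis holds because $s_{\delta'}+1/\sqrt n\le s+s/c_2\le c_2$ for small $c$. Since $J\log(10J)=O(\sqrt n\,s)$, these steps cost $O(ns\,e^{Cns^2})$ in total. The overall failure probability is at most $1/5$. $\square$

## 5 Lower Bounds on Gradient Estimation

**Theorem 3.** *There are constants $\varepsilon_0,c,C>0$ such that the following hold for $n\ge2$.*

*(a) For $\varepsilon\le\varepsilon_0$, every quantum algorithm for Problem 1 makes $\Omega(\log(n/\varepsilon)+ns+e^{cns^2})$ queries.*

*(b) Every quantum algorithm that estimates $\nabla f(x)$ to Euclidean error $\alpha$ with probability at least $2/3$, from evaluations of error $\tau$, makes $\Omega(ns+e^{cns^2})$ queries, where $s=L\tau/\alpha^2$.*

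*In both cases, no algorithm exists when $s\ge C$.*

The logarithmic term is due to [2]. For the other terms, we hide $n-1$ signs in the gradient and flatten the function away from $x$, so that longer probes bring no advantage. The adversary rounds the function values at random. After this randomness is purified, the oracle depends on the hidden signs in a Lipschitz manner, and the sensitivity of each query is shared among all of them. Appendix C contains the proof.

## 6 Conclusions

We have determined how the quantum cost of gradient estimation depends on the resolution of the oracle. Up to tolerance $s=c/\sqrt n$, imprecision adds $\Theta(ns)$ queries, whether the oracle returns comparisons or values. Receiving only comparisons costs an additive $\Theta(\log(n/\varepsilon))$.

The algorithm rests on two observations. A smooth function is usually monotone along a random circular arc, at a scale where it need not be monotone along a random line. The rank of a point against this arc, once smoothed, has a nearly correct gradient even though individual comparisons are adversarial.

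Three questions remain. First, for $s\gg1/\sqrt n$, our bounds match only up to a factor of $e^{O(ns^2)}$. Second, our registers are continuous and we have not bounded gate complexity. Third, higher-order smoothness may allow larger probing radii and change the trade-off.

## References

1. X. Tao, C. Zhang, H. Wang, Y. Zhang, T. Li. Gradient testing and estimation by comparisons. arXiv:2405.11454.
2. A. Krivcenko, T. Nguyen, R. de Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331.
3. M. Ajtai, V. Feldman, A. Hassidim, J. Nelson. Sorting and selection with imprecise comparisons. *ACM Trans. Algorithms*, 2016.
4. M. Karabag, C. Neary, U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. *AAAI*, 2021.
5. K. Scheinberg, Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867.
6. Q. Chen, K. Scheinberg, Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941.
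7. H. Wang, C. Zhang, X. Tao, Y. Zhang, T. Li. Finding stationary points by comparisons. arXiv:2606.27082.
8. S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.
9. S. Chakrabarti, A. Childs, T. Li, X. Wu. Quantum algorithms and lower bounds for convex optimization. *Quantum*, 2020.
10. J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Convex optimization using quantum oracles. *Quantum*, 2020.
11. B. Augustino et al. Fast zeroth-order convex optimization with quantum gradient methods. arXiv:2503.17356.
12. W. Gong, C. Zhang, T. Li. Robustness of quantum algorithms for nonconvex optimization. arXiv:2212.02548.
13. C. Jin, L. Liu, R. Ge, M. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.
14. A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019.
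15. A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
16. R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.
17. M.-F. Balcan, A. Broder, T. Zhang. Margin based active learning. *COLT*, 2007.
18. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
19. M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.
20. A. Belovs. Quantum algorithms for classical probability distributions. *ESA*, 2019.
21. C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

## A Proof of Lemma 1

For each $\theta$, the vectors $p_\theta$ and $\dot p_\theta=\frac d{d\theta}p_\theta$ are independent and Gaussian.

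**(a)** This is the Maurey–Pisier rotation argument. The pair $(z,z')$ has the law of $(p_0,p_\vartheta)$, where $\vartheta\le\frac\pi2\|a-a'\|$ is the angle between $a$ and $a'$. Given $p_\theta$, the derivative $\langle\nabla F(p_\theta),\dot p_\theta\rangle$ is a centered normal variable with variance $\|\nabla F(p_\theta)\|^2$. Since $\mathbb E\|p\|^6\le15n^3$, its $L^6$ norm is at most $15^{1/6}(1+15^{1/6}\eta)<2.2$. Integrating over $[0,\vartheta]$ proves the claim.

**(b)** By mollification we may assume that $N$ is smooth. Let $\nu(\theta)=N(p_\theta)$. Then $\mathbb E\,\nu'(0)^2=\mathbb E\|\nabla N(p)\|^2\le\eta^2$, and

$$\nu''(\theta)=\langle\dot p_\theta,\nabla^2N(p_\theta)\dot p_\theta\rangle-\langle p_\theta,\nabla N(p_\theta)\rangle .$$

Given $p_\theta=z$, this has variance $2\|\nabla^2N(z)\|_F^2$ and mean $\mathcal LN(z)=\operatorname{tr}\nabla^2N(z)-\langle z,\nabla N(z)\rangle$.

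The operator $\mathcal L$ multiplies Hermite polynomials of degree $k$ by $-k$. The identity $k^2=k(k-1)+k$ thus gives

$$\mathbb E(\mathcal LN)^2=\mathbb E\|\nabla^2N\|_F^2+\mathbb E\|\nabla N\|^2 .$$

The Hessian has operator norm at most $\eta/\sqrt n$, so its Frobenius norm is at most $\eta$. Hence $\mathbb E\,\nu''(\theta)^2\le4\eta^2$, and

$$\mathbb E\sup_{|\theta|\le1}|\nu'(\theta)|\le\mathbb E|\nu'(0)|+\int_{-1}^1\mathbb E|\nu''(\theta)|\,d\theta\le5\eta.\qquad\square$$

## B Proof of Proposition 2

By adding a constant to $F$, assume $\mathbb E_\mu N=0$. Let $z$ be Gaussian, and let $z'$ be any random vector with $\mathbb E\|z'-z\|^2\le a^2$, where $0\le a\le\sqrt n$. Then

$$|\mathbb EN(z')|\le\frac\eta{\sqrt n}\,\mathbb E\big[\|z'-z\|(\|z\|+\|z'-z\|)\big]\le2\eta a. \tag{8}$$

Talagrand's inequality [18] states that any probability law $\mu'$ can be coupled to $\mu$ with mean squared distance at most $2\,\mathrm{KL}(\mu'\|\mu)$. Applying it to $\mu'=\mu(\cdot\mid A)$ gives, for $0\le a\le\sqrt n$,

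$$\mu(A)\ge e^{-a^2/2}\quad\Longrightarrow\quad\|\mathbb E[z\mid A]\|\le a\ \text{ and }\ |\mathbb E[N\mid A]|\le2\eta a. \tag{9}$$

For the same range of $a$, we also have

$$\mu\{F>(1-2\eta)a-3\}\ge e^{-(a+2)^2/2}. \tag{10}$$

To see this, note that $F(z+ag)$ has mean at least $(1-2\eta)a$ by (8), and variance at most $4$ by the Poincaré inequality. The event in (10) thus has probability above $1/2$ under $\mathcal N(ag,I_n)$. By the Neyman–Pearson lemma, its $\mu$-measure is at least $\mu\{\langle g,z\rangle\ge a\}\ge e^{-(a+2)^2/2}$.

**The set of winners.** Let $b=(\sigma+1)/\eta$, so that $1/c_1\le b\le c_1\sqrt n$. Draw $M=\lceil4e^{(b+2)^2/2}\rceil$ independent Gaussian vectors $u_i$, and let $\ell=\max_iF(u_i)$.

By (10), $\ell\ge b/2$ except with probability at most $e^{-4}$. By (9) with $a=2b$, the set $\{F\ge3b\}$ has measure below $e^{-2b^2}$, since otherwise $F$ would have mean less than $3b$ on it. So $b/2\le\ell\le3b$ with probability at least $0.97$. We assume this, and note that it gives $\sigma+1\le2\eta\ell$.

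Let $A=\{z:\mathcal O(z,u_i)=1\text{ for all }i\}$. Then

$$\{F>\ell+\sigma\}\subseteq A\subseteq\{F\ge\ell-\sigma\}.$$

By (10), $\mu(A)\ge e^{-a^2/2}$ for

$$a=\frac{\ell+\sigma+3}{1-2\eta}+2=(1+O(\eta))\ell\le4b .$$

By (9), the centroid $\mathbb E[z\mid A]$ has norm at most $a$. Its inner product with $g$ is at least $\ell-\sigma-2\eta a=(1-O(\eta))\ell$. Consequently, the vector $h=\mathbb E[z\mathbf 1_A(z)]$ has direction within $O(\sqrt\eta)$ of $g$, and $\|h\|\ge e^{-8b^2}$.

**Estimating the centroid.** Put $\varrho=e^{-9b^2}$. For Gaussian $w$, define

$$X_y=\varrho^{-1}\mathbf 1_A\big(\varrho y+\sqrt{1-\varrho^2}\,w\big),\qquad\Psi(y)=\mathbb EX_y .$$

Let $W_k$ be the squared norm of the degree-$k$ Hermite component of $\mathbf 1_A$, so that $\sum_kW_k\le1$. The degree-one component is $\langle h,\cdot\rangle$. Passing from $\mathbf 1_A$ to $\Psi$ multiplies the degree-$k$ component by $\varrho^{k-1}$. Therefore

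$$\mathbb E\|\nabla\Psi(y)-h\|^2=\sum_{k\ge2}k\varrho^{2k-2}W_k\le2\varrho^2 .$$

Apply Lemma 2 with $T_0=0$, $T_1=M$, $\omega=1/\varrho$ and $t=\sqrt n/\varrho$. The cost is $\sqrt n\,e^{O(b^2)}$, and $\mathbb E\|K-h\|^2\le3\varrho^2$. With probability at least $0.96$, the output is within $10\varrho\le\eta\|h\|$ of $h$. Normalizing it proves the proposition. $\square$

## C Proof Details of the Lower Bounds

### C.1 Recovering Signs from Rounded Inner Products

Let $\mathcal V$ be a finite subset of the unit ball of $\mathbb R^d$, and let $\kappa>0$. A table of integers $(J_v)_{v\in\mathcal V}$ is *valid* for $b\in\{-1,1\}^d$ if $|\kappa J_v-\langle b,v\rangle|\le2\kappa$ for every $v$.

**Lemma 4.** *Suppose a quantum algorithm makes $T$ queries to the table. Suppose that for every $b$ and every valid table, with probability at least $2/3$, it outputs a sign vector $\hat b$ differing from $b$ in at most $d/16$ coordinates. Then*

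$$T\ge\max\big\{\kappa\sqrt d/72,\ e^{\kappa^2/4}/23\big\}.$$

The proof uses a change of basis on a purified table, as in [19], followed by the hybrid argument [21] averaged over coordinates, as in [14]. For two hypotheses about a random table, Belovs [20] proved a related bound in terms of Hellinger distance.

*Proof.* **A random valid table.** For $u=\kappa(j+\xi)$ with $j\in\mathbb Z$ and $0\le\xi<1$, define

$$|\varphi(u)\rangle=\cos(\pi\xi/2)|j\rangle+\sin(\pi\xi/2)|j+1\rangle .$$

This is a $\frac\pi{2\kappa}$-Lipschitz function of $u$. Let $\chi(u)=\operatorname{sgn}(u)(|u|-\kappa)_+$ and $|\varphi_{b,v}\rangle=|\varphi(\chi(\langle b,v\rangle))\rangle$. Measuring $\bigotimes_v|\varphi_{b,v}\rangle$ always gives a valid table. Queries are controlled on the table entries, so leaving the table in this superposition gives the same output distribution as measuring it first.

**A change of basis.** Add a basis state $|\bot\rangle$ to each cell, on which queries act trivially. The reflection

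$$U_{b,v}=I-(|\bot\rangle-|\varphi_{b,v}\rangle)(\langle\bot|-\langle\varphi_{b,v}|)$$

exchanges $|\bot\rangle$ and $|\varphi_{b,v}\rangle$. Changing basis by $\bigotimes_vU_{b,v}$ does not affect the algorithm's registers. In the new basis, the initial state is independent of $b$, and a query is

$$O_b=\sum_vP_v\otimes O_{b,v},\qquad O_{b,v}=U_{b,v}O_vU_{b,v}.$$

Here $P_v$ projects onto the query address $v$, and $O_v$ reads cell $v$ into the answer register.

Let $b^{(i)}$ be $b$ with coordinate $i$ flipped. For any $b'$, we have $\|U_{b,v}-U_{b',v}\|\le2\sqrt2\,\|\varphi_{b,v}-\varphi_{b',v}\|$. Since $\chi$ is $1$-Lipschitz,

$$\|O_{b,v}-O_{b^{(i)},v}\|\le4\sqrt2\cdot\frac\pi{2\kappa}\cdot2|v_i|\le\frac{18|v_i|}\kappa. \tag{11}$$

**Progress.** Let $\psi_b^t$ be the joint state after $t$ queries. For uniform $b$, set

$$\Gamma_t=\Big(\sum_{i=1}^d\mathbb E_b\|\psi_b^t-\psi_{b^{(i)}}^t\|^2\Big)^{1/2}.$$

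Then $\Gamma_0=0$. A uniformly random coordinate of $\hat b$ is correct with probability at least $\frac23\cdot\frac{15}{16}=\frac58$. On the other hand,

$$\Pr[\hat b_i=b_i]\le\tfrac12+\tfrac12\mathbb E_b\|\psi_b^T-\psi_{b^{(i)}}^T\|.$$

By Cauchy–Schwarz, $\Gamma_T\ge\sqrt d/4$.

For each $b$, inequality (11) gives

$$\sum_i\|(O_b-O_{b^{(i)}})\psi_b^t\|^2\le\Big(\frac{18}\kappa\Big)^2\sum_v\|v\|^2\,\|P_v\psi_b^t\|^2\le\Big(\frac{18}\kappa\Big)^2 .$$

The triangle inequality yields $\Gamma_{t+1}\le\Gamma_t+18/\kappa$. Hence $T\ge\kappa\sqrt d/72$.

For the second bound, let $O_*$ and $\psi_*^t$ describe the run in which every $|\varphi_{b,v}\rangle$ is replaced by $|0\rangle$. This run does not depend on $b$. The blocks $O_{b,v}$ and $O_{*,v}$ agree unless $|\langle b,v\rangle|>\kappa$. By Hoeffding's inequality, for each $v$ this has probability at most $p=2e^{-\kappa^2/2}$. Therefore

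$$\big(\mathbb E_b\|\psi_b^T-\psi_*^T\|^2\big)^{1/2}\le\sum_{t<T}\big(\mathbb E_b\|(O_b-O_*)\psi_*^t\|^2\big)^{1/2}\le2T\sqrt p .$$

It follows that $\Gamma_T\le4T\sqrt{pd}$, so $T\ge1/(16\sqrt p)\ge e^{\kappa^2/4}/23$. $\square$

### C.2 Proof of Theorem 3

**The logarithmic term.** By [2, Theorem 3.5], for $n\ge2$ and $\varepsilon$ below an absolute constant, learning a homogeneous halfspace to Gaussian error $\varepsilon$ with probability $2/3$ takes $\Omega(\log(n/\varepsilon))$ quantum membership queries at real points. An exact comparison for a linear function is one such query. An $\varepsilon$-estimate of its gradient direction gives a halfspace of error at most $\varepsilon$. This proves the first term in (a).

**The remaining terms.** These are trivial for $\tau=0$, so assume $\tau>0$. Let $d=n-1$, and write points as $(x_0,y)\in\mathbb R\times\mathbb R^d$. In case (a), set $a=8\varepsilon\gamma$ and assume $\varepsilon\le1/8$. In case (b), set $a=4\alpha$ and $\gamma=0$. Define

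$$R=\frac{2a}L,\qquad\Lambda=\frac{aR}{\sqrt d},\qquad\Phi(y)=\frac y{\sqrt{1+\|y\|^2}},$$

$$f_b(x_0,y)=\gamma x_0+\Lambda\langle b,\Phi(y/R)\rangle .$$

For a unit vector $e$, the Hessian of $\langle e,\Phi\rangle$ at a point of norm $r$ has operator norm at most

$$3r(1+r^2)^{-3/2}+3r^3(1+r^2)^{-5/2}\le2 .$$

So $f_b$ is $L$-smooth, and $\nabla f_b(0)=(\gamma,ab/\sqrt d)$.

A successful algorithm at $x=0$ determines this gradient to within $a/4$. In case (a), this is because its norm is known and is at most $2\gamma$. Take the signs of the last $d$ coordinates of the estimate. Each wrong sign contributes at least $a^2/d$ to the squared error, so at most $d/16$ signs are wrong.

Set

$$\kappa=\frac\tau{6\Lambda}=\frac{L\tau\sqrt d}{12a^2}=\Theta(s\sqrt n).$$

Let $\mathcal V$ be a finite $(\kappa/\sqrt d)$-net of the unit ball, and let $v(y)$ be the net point nearest to $\Phi(y/R)$, with ties broken in a fixed order. For every valid table, the function

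$$\tilde f(x_0,y)=\gamma x_0+\Lambda\kappa J_{v(y)}$$

is within $3\Lambda\kappa=\tau/2$ of $f_b$ everywhere. It is an admissible evaluation oracle, and comparing its values gives a $\tau$-comparison oracle. Either oracle can be implemented with at most four table queries. Lemma 4 gives the bound $\Omega(\kappa\sqrt d+e^{\kappa^2/4})=\Omega(ns+e^{cns^2})$.

Finally, if $s\ge C$ for a sufficiently large constant $C$, then $\kappa\ge\sqrt d$. The zero table is then valid for every $b$, so no algorithm can succeed. $\square$
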